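# Sharp Limits on the Evidence in ETEL Bayes Factors for Linear Moment Condition Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Chib, Shin and Simoni showed that marginal likelihoods built from the Exponentially Tilted Empirical Likelihood (ETEL) retain valid moment restrictions with probability tending to one. We determine how far this result can be strengthened when the moment functions are affine in the parameter. Let $B_n$ be the Bayes factor of the just-identified augmented model against a true model with $k$ overidentifying restrictions. Suppose that the moment function has tail index $\alpha>2$, that its Jacobian has as many moments, and that its large values satisfy a condition on their size and direction. Then, for every fixed $\gamma\ge0$,

$$P^n(B_n>n^\gamma)=n^{-\min\{\gamma+k/2,\ \alpha/2-1\}+o(1)}.$$

No polynomial threshold therefore improves the error exponent beyond $\alpha/2-1$. Under the same conditions and a fourth-moment nondegeneracy condition, we find the largest $t$ for which $\min(B_n,e^t)$ has expectation at most one, including the leading constant. It has order $\log n$ for power tails and $(\log n)^2$ for log-normal tails. Even for bounded data it has order only $\sqrt{n\log n}$. When the Jacobian is bounded, ordinary empirical likelihood removes the error floor and gives a polynomial range of $t$ under any moment of order above two.

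## 1 Introduction

Restrictions of the form $\mathbf E[g(X,\theta)]=0$ define a statistical model without supplying a likelihood. Chib, Shin and Simoni [2016, 2018] compare such models by integrating the ETEL of Schennach [2005, 2007] against a prior. A restriction that a model does not impose is kept in the moment vector and given a free mean. Their Theorem 3.1 (2016 version) states that, of two valid models, the one with more restrictions has the larger marginal likelihood (ML) with probability tending to one.

A Bayes factor is also read as a measure of the strength of evidence. For a likelihood ratio this reading is protected by a simple fact. Under the null its expectation is at most one, so it exceeds $e^t$ with probability at most $e^{-t}$ (Royall [2000]). The ETEL is a limit of Bayesian procedures, but it is not a sampling density, so the protection does not come automatically. We ask over what range it holds.

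We treat moment functions that are affine in $\theta$, as in linear instrumental variable (IV) regression. We compare a true model having $k$ overidentifying restrictions with the augmented model that frees all $k$. Under the assumptions of Section 3.2, which include a condition on the large values of the moment function, we obtain three results.

*(i)* With tail index $\alpha$, the ML selects the wrong model with probability $n^{-\min\{k,\alpha-2\}/2+o(1)}$. Raising the selection threshold to any power of $n$ leaves a floor of $n^{1-\alpha/2+o(1)}$.

*(ii)* Let $H$ be minus the log tail of the norm of the standardized moment function. The capped Bayes factor $\min(B_n,e^t)$ has expectation at most one up to a value of $t$ asymptotic to

$$\min\left\{\inf_{x:\,H(x)\ge1}\Big[H(x)+\frac{nH(x)^2}{2x^2}\Big]-\log n,\ \ \sqrt{\frac{k\,n\log n}{2\kappa}}\right\},$$

and the expectation diverges beyond it. Here $\kappa$ is a fourth-moment constant, assumed positive, and the second term is omitted for power tails. The first term comes from a single outlier. The second is present even when the data are bounded.

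*(iii)* If the Jacobian is bounded, the Bayes factor built from the Empirical Likelihood (EL) has no such floor. Its range is polynomial in $n$ where that of the ETEL is logarithmic. The ETEL is usually preferred for its behavior under misspecification, and this result shows a cost of that choice under correct specification.

The closest earlier results are the consistency theorems of Chib, Shin and Simoni [2018, 2022, 2026] for unconditional moments, conditional moments and endogeneity testing. To our knowledge, neither the exact error exponent nor the range in *(ii)* has been determined before. Kitamura [2001] studies large deviations of EL tests, and Otsu [2011] studies moderate deviations of moment estimators. Nonnegative statistics with null expectation at most one are called e-values (Vovk and Wang [2021]). Capped expectations underlie the approximate e-values of Ignatiadis, Wang and Ramdas [2024].

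Our proofs borrow three ideas. The products $\prod_i(1+b'g_i)$ in the dual of EL (Owen [2001]) are likelihood ratios, a fact exploited by Waudby-Smith and Ramdas [2024] and Gao et al. [2026]. Lemma A.2 applies a Chernoff bound to a bounded influence function, in the manner of Catoni [2012]. Finally, the competition between Gaussian fluctuations and one large observation is classical for sums (Nagaev [1979]), and it produces the orders of the first term in *(ii)*. Self-normalization removes that competition for Student's statistic (Shao [1997]). We show that it returns for the ETEL, through the product of an outlier and a fluctuation of the other observations.

## 2 The setting

Let $X_1,\dots,X_n$ be *i.i.d.* with law $P$, and let $\Theta\subset\mathbb R^p$. The moment function takes values in $\mathbb R^d$ and has the form

$$g(X,\theta)=Y+Gh,\qquad h=\theta-\theta_*,\qquad Y=g(X,\theta_*),\tag{2.1}$$

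where $G=G(X)$ is a $d\times p$ matrix. Put $\Gamma=\mathbf E[G]$, $\Delta=\mathbf E[YY']$ and $k=d-p\ge1$. The case $p=0$ is allowed.

### 2.1 The two models

Model $M_0$ imposes $\mathbf E[g(X,\theta)]=0$. The augmented model $M_1$ imposes $\mathbf E[g(X,\theta)-Jv]=0$, where $v\in\mathbb R^k$ is free and the $d\times k$ matrix $J$ places $v$ in the restrictions under examination.

Given vectors $g_1,\dots,g_n$ whose convex hull contains the origin in its interior, the ETEL weights are

$$w_i=\frac{e^{\hat\lambda'g_i}}{\sum_je^{\hat\lambda'g_j}},\qquad \hat\lambda=\arg\min_\lambda\sum_ie^{\lambda'g_i}.$$

Put $R=-\sum_i\log(nw_i)\ge0$, and put $R=\infty$ if the convex hull condition fails. We write $R(\theta,v)$ when $g_i=g(X_i,\theta)-Jv$, and $R(\theta)=R(\theta,0)$.

### 2.2 The Bayes factor

Up to the common factor $n^{-n}$, the two MLs and their ratio are

$$m_0=\int e^{-R(\theta)}\pi_0(\theta)\,d\theta,\qquad m_1=\int e^{-R(\theta,v)}\pi_1(\theta,v)\,d\theta\,dv,\qquad B_n=\frac{m_1}{m_0},$$

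with $B_n=\infty$ if $m_0=0$.

The weights are invariant under nonsingular linear maps of the moment vector. We therefore premultiply $g$ and $J$ by $\Delta^{-1/2}$ and take $\Delta=I$ from now on. Let $\Pi$ be the orthogonal projection onto the column space of $\Gamma$, and let

$$F=|Y|+|G|,\qquad H(x)=-\log P(|Y|\ge x),$$

where $|\cdot|$ is the Euclidean or Frobenius norm.

## 3 Marginal Likelihood and Misleading Evidence

### 3.1 The horizon of a Bayes factor

Throughout, $M_0$ is true. Define

$$\mathcal E_n(t)=\mathbf E[\min(B_n,e^t)],\qquad \mathcal M_n(t)=\sup_{0\le s\le t}e^sP^n(B_n>e^s).$$

Since $\mathcal E_n(t)=\int_{-\infty}^te^sP^n(B_n>e^s)\,ds$, we have

$$\mathcal M_n(t)\le\mathcal E_n(t)\le1+t\,\mathcal M_n(t).\tag{3.1}$$

**Definition 3.1** (Horizon)**.** *The horizon of $B_n$ is $t_n^*=\sup\{t\ge0:\mathcal E_n(t)\le1\}$.*

Below the horizon, $P^n(B_n>e^t)\le e^{-t}$. A proper Bayes factor against a simple null has infinite horizon. For a composite null the same holds after averaging over the null prior. We work at a fixed $P$, as the consistency theorems do.

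### 3.2 Error rates and the exact horizon

We make the following assumptions.

**Assumption 1.** *The moment function has the form (2.1), $\mathbf E[Y]=0$, and the $d\times d$ matrices $\Delta$ and $(\Gamma,J)$ exist and are nonsingular.*

**Assumption 2.** *$\Theta$ is compact with $\theta_*$ in its interior. The prior densities $\pi_0$ and $\pi_1$ are bounded, have compact support, and are bounded away from zero near $\theta_*$ and $(\theta_*,0)$ respectively.*

**Assumption 3.** *$H(x)/\log x\to\alpha\in(2,\infty]$ as $x\to\infty$, and $\mathbf E[F^a]<\infty$ for all $0<a<\alpha$.*

The case $\alpha=\infty$ means that $F$ has all moments. The last assumption is used only for the lower bounds caused by outliers. For $\eta>0$ define the event

$$O_\eta(x)=\big\{|Y|\ge x,\ \ F\le x^{1+\eta},\ \ |\Pi g(X,\theta)|\le\eta|g(X,\theta)|\text{ for all }\theta\in\Theta\big\}.$$

**Assumption 4.** *Either $Y$ is bounded, or $-\log P(O_\eta(x))\sim H(x)$ as $x\to\infty$, for every $\eta>0$.*

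Thus, on a logarithmic scale, large observations can be of roughly the prescribed size and can point in a direction that a change in $\theta$ does not offset. Section 4 verifies this in IV models.

The first theorem gives the error exponent. The selection rule of Chib, Shin and Simoni corresponds to $\gamma=0$.

**Theorem 3.1.** *Let Assumptions 1–3 hold and fix $\gamma>-k/2$. Then*

$$n^{-\gamma-k/2-o(1)}\le P^n(B_n>n^\gamma)\le n^{-\min\{\gamma+k/2,\ \alpha/2-1\}+o(1)}.$$

*If Assumption 4 also holds, then*

$$P^n(B_n>n^\gamma)=n^{-\min\{\gamma+k/2,\ \alpha/2-1\}+o(1)}.$$

Chib, Shin and Simoni assume a moment of some order above two. Since $\alpha$ may be arbitrarily close to two, no common polynomial rate can be added to their Theorem 3.1. Under Assumptions 1–4, the parametric exponent $k/2$ is attained exactly when $\alpha\ge k+2$.

To state the second theorem, let

$$T_n=\inf_{x:\,H(x)\ge1}\Big[H(x)+\frac{nH(x)^2}{2x^2}\Big]-\log n.$$

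When $\alpha=\infty$, define for $b\in\mathbb R^d$

$$\mu(b)=\mathbf E[(b'Y)^2Y],\qquad W_b(y)=(b'y)^2-|b|^2-\mu(b)'y,\qquad \kappa(b)=\mathbf E[W_b(Y)^2].$$

So $\kappa(b)$ is the residual variance in the regression of $(b'Y)^2$ on $(1,Y)$. Put

$$\kappa=\max\{\kappa(u):|u|=1,\ \Pi u=0\},\qquad U_n=\sqrt{\frac{k\,n\log n}{2\kappa}}.$$

We have $\kappa>0$ whenever $Y$ has a density. For $d=1$, $\kappa=\mathbf E[Y^4]-(\mathbf E[Y^3])^2-1$, which vanishes only for two-point laws. When $\alpha<\infty$, put $U_n=\infty$. In both cases let $\tau_n=\min(T_n,U_n)$.

**Theorem 3.2.** *Let Assumptions 1–3 hold, with $\kappa>0$ if $\alpha=\infty$. Fix $\varepsilon\in(0,1)$.*

*(a) $\mathcal E_n((1-\varepsilon)\tau_n)\to0$.*

*(b) If $\alpha=\infty$, then $\mathcal E_n(cU_n)\ge n^{(c^2-1)k/4-o(1)}$ for every fixed $c>1$.*

*(c) Under Assumption 4, $\mathcal M_n((1+\varepsilon)T_n)\to\infty$ along any sequence of $n$ with $T_n\le U_n$.*

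*Consequently, if Assumption 4 holds or if $U_n\le T_n$ for all large $n$, then $\mathcal E_n((1+\varepsilon)\tau_n)\to\infty$ and*

$$t_n^*\sim\min(T_n,U_n).$$

The formula does not involve the priors. It is unchanged if the bound $1$ in Definition 3.1 is replaced by another positive constant.

By (3.1), the tail bound $P^n(B_n>e^t)\le e^{-t}$ holds for all $0\le t\le(1-\varepsilon)\tau_n$ when $n$ is large. Under (c), it fails by an unbounded factor at some $t\le(1+\varepsilon)T_n$. Under (b), it fails by an unbounded factor at some $t\le(1+\varepsilon)\sqrt{1+2/k}\,U_n$. For light tails we thus locate the horizon exactly, and the first failure of the tail bound within the factor $\sqrt{1+2/k}$.

The two terms have a heuristic explanation. A shift of size $\zeta$ in the mean of the ordinary observations costs $n\zeta^2/2$ in log probability and adds the same amount to $R$. It also produces a tilt of size $\zeta$, which gives an outlier of size $x$ the relative weight $e^{-\zeta x}$. The outlier then adds $\zeta x$ to $R$ at a cost of $H(x)$. Evidence outruns probability once $\zeta>H(x)/x$, and $T_n$ is the cost of the cheapest such configuration.

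Without outliers, $R$ exceeds a log likelihood ratio by about $\kappa t^2/(2n)$ at level $t$. At $t=U_n$ this excess uses up the dimension penalty in the ML.

### 3.3 Comparison with empirical likelihood

Let $B_n^{EL}$ be defined like $B_n$, using the weights that maximize $\prod_iw_i$ subject to $\sum_iw_i=1$ and $\sum_iw_ig_i=0$.

**Theorem 3.3.** *Let Assumptions 1 and 2 hold, let $G$ be bounded, and let $\mathbf E|Y|^a<\infty$ for some $a>2$. There are constants $c,C>0$ such that, for large $n$ and $\log n\le t\le cn^{1-2/a}$,*

$$\mathbf E[\min(B_n^{EL},e^t)]\le Cn^{-k/2}\,t^{k/2+p}.$$

*Hence $P^n(B_n^{EL}>n^\gamma)\le n^{-\gamma-k/2+o(1)}$ for every fixed $\gamma\ge0$. The horizon of $B_n^{EL}$ eventually exceeds $n^r$ for every $r<\min\{1-2/a,\ k/(k+2p)\}$.*

## 4 Examples

Let $g(X,\theta)=z(y-\xi'\theta)$, with instruments $z\in\mathbb R^d$ and regressors $\xi\in\mathbb R^p$. Suppose that Assumptions 1 and 2 hold and that $\mathbf E[zz']=I$. Let the error $e=y-\xi'\theta_*$ have mean zero and variance one and be independent of $z$. Then $Y=ze$.

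### 4.1 Linear IV regression with Gaussian errors

In any model, if $H(x)\ge cx^\beta$ for large $x$ and some $\beta\in(2/3,1)$, then $T_n$ is at least of order $n^{\beta/(2-\beta)}$. This is of larger order than $\sqrt{n\log n}$, so Assumption 4 is not needed. Bounded and exponentially tailed moment functions fall under this case.

Let $(z,e,\xi)$ be jointly Gaussian with $z\sim\mathcal N(0,I)$. Then $\mu(b)=0$ and $\kappa=9-1=8$, so

$$t_n^*\sim\tfrac14\sqrt{k\,n\log n}.$$

### 4.2 Linear IV regression with heavy-tailed errors

Let $\xi$ be bounded, as with an endogenous binary treatment. Let $z$ be bounded and spherically symmetric. Then $G$ is bounded and $g(X,\theta)$ is a multiple of $z$. The direction of $z$ is uniform and independent of $|Y|$, so

$$P(O_\eta(x))\ge c_\eta P(x\le|Y|\le x^{1+\eta}-C).$$

Assumptions 3 and 4 therefore hold for each of the tails in Table 1. We assume $\kappa>0$ in the last three rows.

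Table 1: The horizon of the ETEL Bayes factor

| Tail | $H(x)\sim$ | $t_n^*\sim$ |
|---|---|---|
| Power, $\alpha>2$ | $\alpha\log x$ | $(\alpha/2-1)\log n$ |
| Log-normal | $(\log x)^2/(2\sigma^2)$ | $(\log n)^2/(8\sigma^2)$ |
| Weibull, $0<\beta\le2/3$ | $cx^\beta$ | $\dfrac{c(2-\beta)}{2-2\beta}\Big(\dfrac{(1-\beta)cn}{\beta}\Big)^{\beta/(2-\beta)}$ |
| Weibull, $\beta>2/3$ | $cx^\beta$ | $\sqrt{kn\log n/(2\kappa)}$ |

For the first two rows, any $x\le n^{1/2-\delta}$ contributes at least $n^{2\delta}/2$ to the infimum in $T_n$. Any larger $x$ contributes at least $H(n^{1/2-\delta})$, and $x=\sqrt n(\log n)^2$ gives the matching upper bound. For the Weibull rows, substitute $x=un^{1/(2-\beta)}$ and minimize $cu^\beta+c^2u^{2\beta-2}/2$ when $\beta\le2/3$, and use Section 4.1 otherwise.

As an illustration, take standardized Student errors with three degrees of freedom and $k=3$. For every fixed $\gamma\ge0$, the ETEL reports odds above $n^\gamma$ against the true model with probability $n^{-1/2+o(1)}$. For the EL this probability is at most $n^{-\gamma-3/2+o(1)}$.

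## A Auxiliary results

Sample means are denoted by $\mathbb P_n$ or by a bar. Constants $c,C$ do not depend on $n$ and may change between lines. A term $O(n^{-\infty})$ is $O(n^{-A})$ for every $A$. Put

$$\rho(x)=x-\log(1+x)\ge0,\qquad \Lambda(b)=\prod_i(1+b'Y_i).$$

Let $f(z)=e^z(1-z)-1-z$ for $z\le1$ and $f(z)=-2$ for $z\ge1$. The function $f$ is $4$-Lipschitz and satisfies $f(z)\le|z|$. Moreover, $e^{f(z)}=1-z+O(z^4)$ on $[-1,1]$.

**Lemma A.1.** *Let $q_i=nw_i>0$ satisfy $\sum_iq_i=n$ and $\sum_iq_ig_i=0$, and let $R=-\sum_i\log q_i$.*

*(a) If $1+b'g_i>0$ for all $i$ and $r_i=q_i(1+b'g_i)$, then*

$$R=\sum_i\log(1+b'g_i)+\sum_i\rho(r_i-1).$$

*(b) If $\mathbb P_ngg'\preceq\Sigma$ with $\Sigma$ nonsingular, then $R\ge\rho(\sqrt n\,|\Sigma^{-1/2}\bar g|)$.*

*(c) If $u'\bar g\ge r>0$, $\mathbb P_n(u'g)^2\le\sigma^2$ and $r\max_i|u'g_i|\le\sigma^2$, then $R\ge nr^2/(4\sigma^2)$.*

*(d) For the ETEL weights, $R\le\sum_if(\hat\lambda'g_i)$.*

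*Proof.* Part (a) follows from $\sum_ir_i=n$.

For (b), let $x_i=q_i-1$, so that $n\bar g=-\sum_ix_ig_i$. Cauchy–Schwarz gives $|x|\ge\sqrt n|\Sigma^{-1/2}\bar g|$. By (a) with $b=0$, $R=\sum_i\rho(x_i)\ge\sum_i\rho(|x_i|)$. The map $s\mapsto\rho(\sqrt s)$ is increasing and concave and vanishes at zero, so the last sum is at least $\rho(|x|)$.

For (c), apply (a) with $b=ru/(2\sigma^2)$ and use $\log(1+z)\ge z-z^2$ for $|z|\le1/2$.

For (d), let $z_i=\hat\lambda'g_i$. Then $R=n\log\mathbb P_ne^z-\sum_iz_i\le\sum_i(e^{z_i}-1-z_i)$. Subtract $\sum_iz_ie^{z_i}=0$. The function $e^z(1-z)-1-z$ is decreasing, so it is at most $f(z)$. ∎

Define $\psi(z)=z/(1-z)$ for $z\le0$, $\psi(z)=z+z^2$ on $[0,1]$, and $\psi(z)=2$ for $z\ge1$. It is $3$-Lipschitz with values in $(-1,2]$. It satisfies $\psi(z)\le ze^z$ everywhere and $\psi(z)\le z/(1-z)$ for $z<1$. Let

$$A(\ell)=\Big\{\sum_i\psi(\lambda'Y_i)>3\ \text{ for all }\lambda\text{ with }|\lambda|=\ell\Big\}.$$

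**Lemma A.2.** *Let Assumption 1 hold.*

*(a) On $A(\ell)$, if $\ell|h|\sum_i|G_i|\le1$, then the ETEL and EL multipliers at $\theta$ exist and have norm less than $\ell$.*

*(b) If $\ell\to0$ and $n\ell^2\to\infty$, then $P^n(A(\ell)^c\mid X_1)\le e^{-(1-o(1))n\ell^2/2}$, uniformly in $X_1$.*

*Proof.* (a) The Lipschitz bound gives $\sum_i\psi(\lambda'g_i)>0$ whenever $|\lambda|=\ell$. Every open half-space through the origin therefore contains some $g_i$, which is the convex hull condition.

On this sphere the convex function $\sum_ie^{\lambda'g_i}$ has positive radial derivative. The concave EL dual $\sum_i\log(1+b'g_i)$ has negative radial derivative wherever it is defined on the sphere, as is seen by taking $\lambda=-b$. Both optimizers therefore lie inside the sphere.

(b) Fix a small $\varepsilon>0$ and let $\tilde Y=Y1\{\ell|Y|\le1\}$. All sums in this part run over $i\ge2$. Since $|\psi'(z)-1|\le2|z|$ on $(-1,1)$, unit vectors with $|u-u_0|\le\eta\le1$ satisfy

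$$\psi(\ell u'Y)\ge\psi(\ell u_0'Y)+\ell(u-u_0)'\tilde Y-V,\qquad V=2\eta\ell^2|\tilde Y|^2+3\cdot1\{\ell|Y|>1\}.$$

Since $|\mathbf E\tilde Y|\le d\ell$, Bernstein's inequality gives a constant $C_0$ with $P^n(|\sum\tilde Y_i|>C_0n\ell)\le2de^{-n\ell^2}$.

For large $n$ we have $0\le V\le3$ and $\mathbf EV\le3d\eta\ell^2$. Hence $\mathbf Ee^{2V/\varepsilon}\le1+3d\eta e^{6/\varepsilon}\ell^2$. For a sufficiently small $\eta\le\varepsilon/C_0$, it follows that $P^n(\sum V_i>\varepsilon n\ell^2)\le e^{-n\ell^2}$.

Outside these two events, failure of $A(\ell)$ implies $\sum\psi(\ell u_0'Y_i)\le3\varepsilon n\ell^2$ for some $u_0$ in a fixed finite $\eta$-net of the sphere. Now $e^{-\psi(z)}=1-z-z^2/2+o(z^2)$ at zero, and $|e^{-\psi(z)}-1+z|\le Cz^2$ everywhere. Dominated convergence gives $\mathbf Ee^{-\psi(\ell u_0'Y)}=1-\ell^2/2+o(\ell^2)$.

By Markov's inequality, each net point contributes at most $\exp\{-(1/2-3\varepsilon-o(1))n\ell^2\}$. Let $\varepsilon\downarrow0$. ∎

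The next lemma is deterministic. It concerns samples for which, with $L\to0$ and $nL^2\to\infty$,

$$L\max_iF_i\to0,\quad\mathbb P_nYY'\to I,\quad\mathbb P_nG\to\Gamma,\quad\mathbb P_nF^2=O(1),\quad\bar Y=O(L).\tag{A.1}$$

Its error terms are uniform over samples satisfying (A.1) at given rates.

**Lemma A.3.** *Let Assumptions 1 and 2 and (A.1) hold.*

*(a) For each fixed $K$, uniformly on $|h|+|v|\le KL$,*

$$\hat\lambda=-\bar g+o(|\bar g|),\qquad \mathbb P_ne^{\hat\lambda'g}=1-(\tfrac12+o(1))|\bar g|^2,$$

$$R=(\tfrac12+o(1))\,n|\bar g|^2,\qquad \partial\hat\lambda/\partial\theta'=-\Gamma+o(1).$$

*(b) There is $c>0$ such that, for each large fixed $K$, eventually $R(\theta)\ge cK^2nL^2$ for all $\theta\in\Theta$ with $|h|\ge KL$.*

*(c) $m_1\asymp n^{-d/2}$.*

*Proof.* (a) The function $\lambda\mapsto\mathbb P_ne^{\lambda'g}$ has gradient $\bar g$ at zero and Hessian $I+o(1)$ on any ball of radius $O(L)$. This gives the first two statements. The third follows from $R=n\log\mathbb P_ne^{\hat\lambda'g}-n\hat\lambda'\bar g$. Differentiating the first-order condition gives

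$$\partial\hat\lambda/\partial\theta'=-\big(\mathbb P_ngg'e^{\hat\lambda'g}\big)^{-1}\mathbb P_n\big[(G+g\hat\lambda'G)e^{\hat\lambda'g}\big]=-\Gamma+o(1).$$

(b) Here $|\bar g|\ge cKL$, and $\mathbb P_n|g|^2$ is bounded on $\Theta$. Apply Lemma A.1(c) with $u=\bar g/|\bar g|$ and $r=cKL$.

(c) The map $(h,v)\mapsto\bar g$ is affine, and its matrix converges to the nonsingular matrix $(\Gamma,-J)$. For the upper bound, integrate the estimate of Lemma A.1(b) with $\Sigma=CI$. For the lower bound, apply (a) on $\{|\bar g|\le n^{-1/2}\}$. ∎

Assumptions 1–3 are in force for the rest of Appendix A. For a truncation level $s$, define the probability measure

$$dQ_b=c_b^{-1}(1+b'Y)1\{F\le s\}\,dP.$$

On $\{\max_iF_i\le s\}$ we have $\Lambda(b)\,dP^n=c_b^n\,dQ_b^n$.

**Lemma A.4.** *Let $nL^2\to\infty$, $nL^4=O(\log n)$, $Ls\to0$, and $ns^{-a}\to0$ for some $a\in(2,\alpha)$. Then $c_b^n\to1$ uniformly in $|b|\le2L$. Under $Q_b^n$, uniformly over such $b$ with $\Pi b=0$, condition (A.1) holds in probability and*

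$$\bar Y=b+O(Ls^{2-a})+O_p(n^{-1/2}),\qquad\log\Lambda(b)=n|b|^2/2+o_p(nL^2).$$

*For each fixed $K$, with probability tending to one,*

$$\sum_i\log(1+b'g(X_i,\theta))\ge\log\Lambda(b)-(\log n)^{3/4}-CnL^2|h|^2\quad\text{for all }|h|\le KL.\tag{A.2}$$

*Proof.* We have $\mathbf E[F^j;F>s]=O(s^{j-a})$ for $j=0,1,2$. Also $s^{1-a}=o(n^{-1/2})$, because $s=o(\sqrt n)$. These bounds give $c_b=1+o(1/n)$ and the stated mean of $\bar Y$.

The density $dQ_b/dP$ is at most $2$ and tends to one. Chebyshev's inequality and the weak law for uniformly integrable arrays therefore give the statement on $\bar Y$ and (A.1). A second-order expansion then gives $\log\Lambda(b)$.

Under $Q_b$, the matrix $G/(1+b'Y)$ has mean $\Gamma+o(n^{-1/2})$ and bounded variance. Since $b'\Gamma=0$, we obtain $\sum_ib'G_i/(1+b'Y_i)=O_p(\sqrt nL)$. Apply $\log(1+z)\ge z-z^2$ to $z_i=b'G_ih/(1+b'Y_i)$, and use $\sqrt nL^2=O(\sqrt{\log n})$. ∎

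Suppose now that $\alpha=\infty$, $nL^4\asymp\log n$ and $0<\delta<1/100$. Let $\mathcal G$ be the event on which the following hold:

- $\max_iF_i\le n^\delta$ and $|\bar Y|\le3L$;
- the sample means of $G$, of $F^2$, and of all monomials in $Y$ of degree at most four are within $n^{-1/4+\delta}$ of their $P$-expectations.

On $\mathcal G$, condition (A.1) holds. Put

$$\omega(b,\theta)=b+\hat\lambda(\theta)-\mu(b)/2.$$

**Lemma A.5.** *On $\mathcal G$, for each fixed $K$ and uniformly in $|b|,|h|\le KL$,*

$$R(\theta)=\sum_i\log(1+b'g(X_i,\theta))+\frac n8\kappa(b)+(\tfrac12+o(1))\,n|\omega(b,\theta)|^2+o(\log n).$$

*Proof.* In Lemma A.1(a),

$$\log r_i=-\log\mathbb P_ne^{\hat\lambda'g}+(b+\hat\lambda)'g_i-\tfrac12(b'g_i)^2+O(L^3n^{3\delta}).$$

By Lemma A.3(a), the first term is $|\hat\lambda|^2/2+o(L^2)$, which equals $|b|^2/2+o(|\omega|+L^2)$. Since $|g_i-Y_i|=O(Ln^\delta)$, we obtain, uniformly in $i$,

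$$\log r_i=\omega'Y_i-\tfrac12W_b(Y_i)+o(|\omega|+L^2).$$

In particular $\max_i|\log r_i|\to0$, so $\rho(r_i-1)=(\tfrac12+o(1))(\log r_i)^2$.

Sample moments up to order four converge, and $\mathbf E[W_b(Y)Y]=0$. Therefore

$$\mathbb P_n(\log r)^2=|\omega|^2+\kappa(b)/4+o(|\omega|^2+L^4).$$

The claim follows because $nL^4\asymp\log n$. ∎

The last lemma describes the effect of one outlier. Write $\Lambda_{-1}(b)=\prod_{i\ge2}(1+b'Y_i)$.

**Lemma A.6.** *Let $L$ and $s$ satisfy the conditions of Lemma A.4, with $\log n=O(nL^2)$, and let $n^{1/5}\le x\le n^{4/5}$. For each $K>0$ and $\varepsilon\in(0,1)$ there are $\eta,C>0$ with the following property. Fix $X_1\in O_\eta(x)$, put*

$$b=L\,\frac{(I-\Pi)Y_1}{|(I-\Pi)Y_1|},$$

*and draw $X_2,\dots,X_n$ from $Q_b$. With probability tending to one, uniformly in $X_1$,*

$$\log B_n\ge\min\big\{\log\Lambda_{-1}(b)+(1-\varepsilon)Lx-C\log n,\ \ KnL^2\big\}.$$

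*Proof.* Take $\eta\le1/10$, so that $\max_iF_i\le n^{0.88}$. We work on the event where the last $n-1$ observations satisfy (A.1) and (A.2) and their $Y_i$ have mean $b+o(L)$.

*Step 1: the numerator.* The full-sample means of $Y$ and $G$ tend to $0$ and $\Gamma$. Hence the set $\{(\theta,v):|\bar g|\le1/n\}$ has volume of order $n^{-d}$ and shrinks to $(\theta_*,0)$.

On this set, $\mathbb P_ne^{\lambda'g}$ has Hessian at least $I/2$ for $|\lambda|\le5/n$. It therefore exceeds one on the sphere $|\lambda|=5/n$. Thus $|\hat\lambda|\le5/n$ and $R\le-n\hat\lambda'\bar g\le5/n$. It follows that $m_1\ge cn^{-d}$ and

$$\log B_n\ge\inf_{\theta\in\Theta}R(\theta)-(d+1)\log n.\tag{A.3}$$

*Step 2: $|\Gamma h|\ge K'L$, with $K'\ge4$.* Let $u$ be the unit vector along the component of $\Gamma h$ orthogonal to $g_1=g(X_1,\theta)$. Since $|\Pi g_1|\le\eta|g_1|$, we have $u'\Gamma h\ge\sqrt{1-\eta^2}\,|\Gamma h|$.

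Hence $u'g_1=0$ and $u'\bar g\ge K'L/2$. Lemma A.1(c) gives $R(\theta)\ge cK'^2nL^2$, with $c$ independent of $K'$ and $\eta$. Choose $K'$ so that this bound exceeds $KnL^2+(d+1)\log n$.

*Step 3: $|\Gamma h|\le K'L$.* Let $\tilde\lambda$ minimize $\tilde\Phi(\lambda)=\sum_{i\ge2}e^{\lambda'g_i}$. By Lemma A.3(a), $\tilde\lambda=-b-\Gamma h+o(L)$. Since $x^{0.1}L\to0$, we have $g_1=Y_1+o(|Y_1|)$. Moreover,

$$b'Y_1\ge(1-\eta)L|Y_1|,\qquad|Y_1'\Gamma h|\le\eta K'L|Y_1|.$$

Take $\eta\le\varepsilon/(2+2K')$. Then $b'g_1>0$, and every $\lambda=\tilde\lambda+o(L)$ satisfies $\lambda'g_1\le-(1-\varepsilon)Lx$.

The full minimizer obeys $\tilde\Phi(\hat\lambda)\le\tilde\Phi(\tilde\lambda)+e^{\tilde\lambda'g_1}\le\tilde\Phi(\tilde\lambda)+1$. The function $\tilde\Phi$ is convex, with Hessian $n(I+o(1))$ near $\tilde\lambda$. Hence $|\hat\lambda-\tilde\lambda|\le2/\sqrt n=o(L)$. Since $\tilde\Phi\ge n/2$,

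$$-\log q_1\ge(1-\varepsilon)Lx-\log2.$$

In Lemma A.1(a), the first observation contributes $r_1-1-\log q_1\ge-1-\log q_1$. By (A.2), the others contribute at least $\log\Lambda_{-1}(b)-C\log n$. Combining Steps 2 and 3 with (A.3) proves the lemma. ∎

## B Proofs of the theorems

### B.1 Proof of Theorem 3.1

Fix $a\in(2,\alpha)$ and a small $\delta>0$ with $a(1/2-\delta)>1$. Put $s=n^{1/2-\delta}$. Then

$$P^n(\max_iF_i>s)\le Cn^{1-a(1/2-\delta)}\to0.\tag{B.1}$$

Condition on the complementary event. The observations remain *i.i.d.*, and $Y$ has mean $o(n^{-1/2})$ and covariance $I+o(1)$. By Bernstein's inequality, the sample means of $YY'$, $G$ and $F^2$ are within $n^{-\delta/2}$ of their conditional expectations, except with probability $O(n^{-\infty})$.

Let $L=\sqrt{\log n/n}$ and $Z_n=\bar Y/L$. Since $Ls\to0$, the conditional law satisfies

$$\frac1{\log n}\log\mathbf Ee^{(\log n)u'Z_n}\to\frac{|u|^2}2\qquad\text{for every }u\in\mathbb R^d.$$

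By the Gärtner–Ellis theorem, $Z_n$ obeys a large deviation principle with speed $\log n$ and rate $|z|^2/2$.

Suppose that $|Z_n|$ is bounded by a fixed constant and that the sample moments are as above. Lemma A.3(a) gives $R(\theta)=n|\bar Y+\Gamma h|^2/2+o(\log n)$ on $|h|\le KL$. This ball has volume $n^{-p/2+o(1)}$. For large $K$ it contains a ball of radius $n^{-1/2}$ around the minimizer of the quadratic, and its complement is negligible by Lemma A.3(b). With Lemma A.3(c), we obtain

$$\frac{\log B_n}{\log n}=\frac{|(I-\Pi)Z_n|^2}2-\frac k2+o(1).$$

Taking the bound on $|Z_n|$ large, the large deviation principle shows that the conditional probability of $\{B_n>n^\gamma\}$ is $n^{-\gamma-k/2+o(1)}$. This proves the first lower bound. Adding (B.1), and letting $a\uparrow\alpha$ and $\delta\downarrow0$, proves the upper bound.

Now let $\alpha<\infty$ and let Assumption 4 hold. Apply Lemma A.6 with the same $s$, with $x=n^{1/2+\delta}$ and $nL^2/2=\delta\log n$, and with $K$ large. Since $Lx\gg\log n$, we have $B_n>n^\gamma$ and $\Lambda_{-1}(b)\le n^{2\delta}$ with $Q_b^{n-1}$-probability at least $1/2$.

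The outlier may occupy any of $n$ positions. The resulting events are disjoint because $s<x$. Changing measure back to $P$ gives

$$P^n(B_n>n^\gamma)\ge c\,n\,P(O_\eta(x))\,n^{-2\delta}=n^{1-\alpha/2-(\alpha+2)\delta-o(1)}.$$

Let $\delta\downarrow0$. ∎

### B.2 Proof of Theorem 3.2 when $\alpha<\infty$

The calculation after Table 1 gives $T_n\sim(\alpha/2-1)\log n$.

For (a), take a finite grid $-k/4=\gamma_0<\dots<\gamma_N=(1-\varepsilon/2)(\alpha/2-1)$. Then

$$\mathcal E_n(\gamma_N\log n)\le n^{-k/4}+\sum_{j<N}n^{\gamma_{j+1}}P^n(B_n>n^{\gamma_j}).$$

By Theorem 3.1, this tends to zero if the grid is fine enough. For (c), apply Theorem 3.1 with $\gamma=(1+\varepsilon/2)(\alpha/2-1)$. ∎

In Sections B.3–B.5 we have $\alpha=\infty$. Splitting the infimum in $T_n$ at $x=n^{1/4}$ shows that $\tau_n/\log n\to\infty$.

### B.3 Proof of Theorem 3.2(a) when $\alpha=\infty$

Let $t=(1-\varepsilon)\tau_n$ and $L=\sqrt{2U_n/n}$, so that $n\kappa L^4/8=(k/4)\log n$. Define $\mathcal G$ with this $L$ and a small $\delta$. Choose an integer $N>5/\varepsilon$, and put

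$$\eta=1/N,\qquad t_j=j\eta(1-\varepsilon/2)\tau_n,\qquad\ell_j=\sqrt{2t_j/n},\qquad0\le j\le N.$$

For $1\le j\le N$, let $A_j$ be the event that $j$ is the first positive index for which $A(\ell_j)$ holds. By Lemma A.2(b), the probability that no $A_j$ occurs is $o(e^{-t})$. That event contributes $o(1)$ to $\mathcal E_n(t)$.

*Step 1: outliers that add more evidence than they cost.* Let

$$D_j=\{x>n^\delta:H(x)<(1+\eta)\ell_jx\}.$$

By the definition of $T_n$, every $x\in D_j$ satisfies $H(x)\ge T_n-(1+\eta)^2t_j$. For every real $y$ we have $P(H(|Y|)\ge y)\le e^{-y}$.

For $j\ge2$, the event $A_j$ is contained in $A(\ell_{j-1})^c$. A union bound and the conditional estimate in Lemma A.2(b) therefore give, for all $j\ge1$,

$$P^n(A_j,\ \text{some }|Y_i|\in D_j)\le n\exp\{-T_n+(1+\eta)^2t_j-(1-o(1))t_{j-1}\}\le e^{-(1-5\eta)\tau_n}.$$

This is $o(e^{-t})$.

*Step 2: the other samples outside $\mathcal G$.* Let $S=n+\sum_iF_i$. On $A_j$, Lemmas A.1(d) and A.2(a) give

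$$R(\theta)\le4+\sup_{|\lambda|\le\ell_j}\sum_if(\lambda'Y_i)\qquad\text{for }|h|\le1/S.$$

The sum is $4S$-Lipschitz in $\lambda$, and $m_1\le1$. Hence

$$B_n\le CS^{p+d}\int_{|\lambda|\le\ell_j}\prod_ie^{f(\lambda'Y_i)}\,d\lambda.\tag{B.2}$$

For $|\lambda|\le\ell_j$, let $d\nu_\lambda=e^{f(\lambda'Y)}1\{|Y|\notin D_j\}\,dP$. By $f(z)\le|z|$ and the definition of $D_j$, this density is at most

$$2+e^{H(|Y|)/(1+\eta)}.$$

This is a fixed function in $L^{1+\eta/2}(P)$. Since $F$ has all moments, Hölder's inequality gives $\int F^r1\{F>n^\delta\}\,d\nu_\lambda=O(n^{-\infty})$ for every $r\ge0$.

On $\{F\le n^\delta\}$ the density equals $1-\lambda'Y+O(L^4|Y|^4)$. The total mass of $\nu_\lambda$ is therefore $1+O(L^4)$, and its $n$-th power is $n^{O(1)}$.

Now normalize $\nu_\lambda$ to a probability measure. Under it, the moments of $F$ are bounded. The truncated mean of $Y$ is $-\lambda+o(L)$. The other truncated means in the definition of $\mathcal G$ are within $O(L)$ of their values under $P$.

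The truncated variables are bounded by $n^{4\delta}$. Hoeffding's inequality at deviation $n^{-1/4}$ shows that $\mathcal G^c$ has probability $O(n^{-\infty})$, uniformly in $\lambda$. Cauchy–Schwarz in (B.2) then yields

$$\mathbf E[B_n;\ A_j,\ \text{no }|Y_i|\in D_j,\ \mathcal G^c]=O(n^{-\infty}).$$

*Step 3: samples in $\mathcal G\cap\bigcup_jA_j$.* Here $\hat\lambda_*=\hat\lambda(\theta_*)$ satisfies $|\hat\lambda_*|^2\le\ell_N^2\le(1-\varepsilon/2)L^2$. Let $\mathcal B$ be the ball of radius $n^{-1/2}$ around $-\hat\lambda_*+\mu(\hat\lambda_*)/2$.

The map $\mu$ is homogeneous and quadratic. Lemma A.3(a) therefore gives $\omega(b,\theta)=O(n^{-1/2})$ for $b\in\mathcal B$ and $|h|\le n^{-1/2}$. On $\mathcal G$ we also have $\mathbb P_n[G/(1+b'Y)]=\Gamma+O(n^{-1/4+\delta})$. For such $b$ and $h$, Lemma A.5 and $\log(1+z)\le z$ yield

$$R(\theta)\le\log\Lambda(b)+nb'\Gamma h+n^{1/2+2\delta}|h|+\frac n8\kappa(b)+o(\log n).\tag{B.3}$$

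If $|\Pi b|\le n^{-1/2+3\delta}$, then $\kappa(b)\le(1-\varepsilon/2)^2\kappa L^4+o(L^4)$. Integrating over $|h|\le n^{-1/2-3\delta}$ gives

$$1/m_0\le\Lambda(b)\,n^{p/2+3p\delta+(1-\varepsilon/2)^2k/4+o(1)}.$$

If $|\Pi b|>n^{-1/2+3\delta}$, then $nb'\Gamma h\le-cn^{3\delta}$ on a fixed fraction of the ball $|h|\le n^{-1/2}$. In that case (B.3) gives

$$1/m_0\le\Lambda(b)\,e^{-cn^{3\delta}}.$$

Write these two bounds as $1/m_0\le\Lambda(b)\varphi(b)$, with $\varphi$ deterministic. Average over $b\in\mathcal B$ and use $m_1\le Cn^{-d/2}$ to obtain

$$B_n\le C\int_{|b|\le2L}\Lambda(b)\varphi(b)\,db.$$

By Lemma A.4 with $s=n^\delta$, $\mathbf E[\Lambda(b);\mathcal G]\le1+o(1)$. The slab $\{|b|\le2L,\ |\Pi b|\le n^{-1/2+3\delta}\}$ has volume at most $n^{-k/4-p/2+3p\delta+o(1)}$. The contribution of Step 3 is thus at most

$$n^{6p\delta-[1-(1-\varepsilon/2)^2]k/4+o(1)}+O(n^{-\infty}),$$

which tends to zero for small $\delta$. ∎

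### B.4 Proof of Theorem 3.2(b)

Let $t=cU_n$, fix a small $\eta>0$, and define $L$ by $nL^2/2=t/(1+2\eta)^2$. Let $u_*$ attain the maximum that defines $\kappa$.

In the $k$-dimensional ball $\{b:\Pi b=0,\ |b-Lu_*|\le\eta L\}$, choose a maximal set $\mathcal S$ of points at mutual distance at least $3n^{-1/2}\log n$. It has $n^{k/4+o(1)}$ elements.

For $b\in\mathcal S$, apply Lemma A.4 with $s=n^\delta$ and $a$ large. Let $E_b$ be the event on which $\mathcal G$ and (A.2) hold, with $K$ large, and on which

$$|\bar Y-b|\le n^{-1/2}\log n,\qquad\log\Lambda(b)\le(1+3\eta/2)^2nL^2/2.$$

These events are disjoint. Under $Q_b$ the means in the definition of $\mathcal G$ move by $O(L)$, and the corresponding variances are bounded. Hence $Q_b^n(E_b)\to1$ uniformly in $b$.

On $E_b$, Lemma A.3(a) gives $\omega(b,\theta)=-\Gamma h+o(L)$ for $|h|\le KL$. Thus $nL^2|h|^2=o(n|\omega|^2)+o(\log n)$. Lemma A.5 and (A.2) now give

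$$R(\theta)\ge\log\Lambda(b)+\frac n8\kappa(b)+\frac n4|\omega(b,\theta)|^2-o(\log n).$$

The map $\theta\mapsto\omega(b,\theta)$ has derivative $-\Gamma+o(1)$ on this ball, so it is bi-Lipschitz there. Consequently $\int e^{-n|\omega|^2/4}\,d\theta\le Cn^{-p/2}$. The region $|h|>KL$ is negligible by Lemma A.3(b). Using Lemma A.3(c), we find on $E_b$ that

$$B_n\ge\Lambda(b)\,e^{n\kappa(b)/8}\,n^{-k/2-o(1)}.$$

The right side is at most $e^t$ for large $n$, since $n\kappa(b)=O(\log n)=o(t)$. It is therefore also a lower bound for $\min(B_n,e^t)$.

We have $\mathbf E[\Lambda(b);E_b]=c_b^nQ_b^n(E_b)\to1$. Summing over $\mathcal S$ gives

$$\mathcal E_n(t)\ge n^{-k/4-o(1)}\exp\Big\{(1-O(\eta))\frac{\kappa t^2}{2n}\Big\}.$$

Finally, $\kappa t^2/(2n)=(c^2k/4)\log n$. Let $\eta\downarrow0$. ∎

### B.5 Proof of Theorem 3.2(c) when $\alpha=\infty$

If $Y$ is bounded, then $T_n\ge cn>U_n$ eventually and there is nothing to prove. Otherwise choose $x=x_n$ with $H=H(x)\ge1$ and

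$$H+\frac{nH^2}{2x^2}\le(1+o(1))T_n.$$

Since $T_n\le U_n$, we have $x\ge n^{1/5}$ eventually. We may assume $x\le n^{4/5}$. Indeed, replacing a larger $x$ by $n^{4/5}$ does not increase the first term and makes the second $o(T_n)$. Since $x\ge n^{1/5}$, we have $H/\log n\to\infty$.

Define $L$ by

$$\frac{nL^2}2=\frac{nH^2}{2x^2}+\frac\varepsilon2T_n.$$

Then $Lx\ge(1+\varepsilon/8)H$ for large $n$. Put $t=(1+\varepsilon)T_n$. Apply Lemma A.6 with $s=n^{1/10}$, with $K=2/\varepsilon$, and with $\varepsilon/32$ in place of $\varepsilon$. Note that $KnL^2\ge t$.

By Lemma A.4, with $Q_b^{n-1}$-probability tending to one,

$$\log\Lambda_{-1}(b)+(1+\varepsilon/16)H\le(1+\varepsilon/2+\varepsilon/16+o(1))T_n\le t.$$

Hence, with probability tending to one and uniformly in $X_1\in O_\eta(x)$,

$$\min(B_n,e^t)\ge\Lambda_{-1}(b)\,e^{(1+\varepsilon/16)H}.$$

A change of measure and Assumption 4 give

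$$\mathcal E_n(t)\ge\tfrac12P(O_\eta(x))\,e^{(1+\varepsilon/16)H}=e^{(\varepsilon/16-o(1))H}.$$

This exceeds every power of $n$, so $\mathcal M_n(t)\to\infty$ by (3.1).

The last assertion of Theorem 3.2 follows from (a), from (b) when $U_n\le T_n$, and from (c) and (3.1) when $T_n\le U_n$. ∎

### B.6 Proof of Theorem 3.3

In this proof $R$, $m_0$ and $m_1$ refer to the EL. Thus $R(\theta)=\max_b\sum_i\log(1+b'g(X_i,\theta))$.

Let $\ell=\sqrt{C_1t/n}$, with $C_1$ chosen below. Take the constant $c$ in the theorem small enough that $n\ell^a\le1$. Put

$$\mathcal I=\{i:|Y_i|\le1/(4\ell)\},\qquad\Lambda_{\mathcal I}(b)=\prod_{i\in\mathcal I}(1+b'Y_i),\qquad Z=\prod_{i\notin\mathcal I}(1+\ell|Y_i|).$$

Consider the event on which $A(\ell)$ holds, $\sum_{i\in\mathcal I}|Y_i|^2\le(d+1)n$, and $\mathbb P_nG$ lies in a small fixed neighborhood of $\Gamma$. By Lemma A.2(b) and the inequalities of Bernstein and Hoeffding, its complement has probability at most $Ce^{-c_2n\ell^2}$, with $c_2$ independent of $C_1$. Choose $C_1\ge1$ so that $e^t$ times this probability is $O(n^{-k/2})$. We work on the event from now on.

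Since $G$ is bounded, $\mathbb P_ngg'\preceq C(I+n^{-1}\sum_{i\notin\mathcal I}Y_iY_i')$ on the support of $\pi_1$. Lemma A.1(b) and Hadamard's inequality give

$$m_1\le Cn^{-d/2}\prod_{i\notin\mathcal I}(1+|Y_i|^2/n)^{1/2}\le Cn^{-d/2}Z.$$

For $|h|\le c/(n\ell)$, Lemma A.2(a) gives $e^{R(\theta)}\le CZ\sup_{|b|\le\ell}\Lambda_{\mathcal I}(b)$.

The Hessian of $\log\Lambda_{\mathcal I}$ has norm at most $4(d+1)n$ on $|b|\le2\ell$. Average over the ball of radius $n^{-1/2}$ around the point attaining the supremum. The linear term has average zero, so Jensen's inequality gives

$$\sup_{|b|\le\ell}\Lambda_{\mathcal I}(b)\le Cn^{d/2}\int_{|b|\le2\ell}\Lambda_{\mathcal I}(b)\,db.$$

Combining these bounds,

$$B_n^{EL}\le C(n\ell)^p\int_{|b|\le2\ell}Z^2\Lambda_{\mathcal I}(b)\,db.$$

The integrand is a product of independent nonnegative factors. Since $\mathbf E[Y]=0$, each factor has expectation at most

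$$1+C\,\mathbf E[\ell^2|Y|^2;\ |Y|>1/(4\ell)]\le1+C\ell^a.$$

The expectation of the right side is therefore at most $C(n\ell)^p\ell^d\le Cn^{-k/2}t^{k/2+p}$.

The probability bound follows from Markov's inequality with $t=\max(\gamma,1)\log n$. The horizon bound follows by taking $t=n^r$ with $r>0$. ∎
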